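# Domain Adaptation between Disjoint Domains: Relaxed Alignment Is Rigid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-adversarial methods train an encoder to make target data look like source data, but many such encoders pair the wrong examples. For asymmetrically-relaxed alignment, the known guarantee needs the target clusters to touch the source, and the case of disjoint domains was left open. We settle it for shifts that do not stretch distances, by proving a rigidity theorem. A contraction that loses variance $D$ on a well-connected distribution is within mean squared distance $O(D)$ of a rigid motion, with no dependence on the dimension. Consequently, every aligned encoder with Lipschitz constant near one inverts the shift up to an approximate symmetry of the source, at an optimal rate and whatever its capacity. We derive a target error bound that needs no overlap between the domains and can be checked with polynomially many unlabeled target examples.

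## 1 Introduction

Classifiers are routinely deployed on data unlike their training data. *Unsupervised domain adaptation* tries to repair the damage using labeled *source* examples and unlabeled *target* examples. A popular approach encodes the target so that its distribution matches that of the source (Ganin et al., 2016; Tzeng et al., 2017). The accompanying theory contains a term that measures whether corresponding examples were actually matched (Ben-David et al., 2010). This term cannot be observed, and training can increase it.

Wu et al. (2019) showed that exact matching must fail under label shift. They proposed *asymmetrically-relaxed alignment*, which only asks that the encoded target density be at most $1+\beta$ times the source density. Their guarantee rests on three ingredients: this density bound, a Lipschitz encoder, and connectedness of the data. Labels travel along paths from the source into the target, so the two domains must touch. They leave open how to guarantee the desired alignment in general, and they single out completely disjoint domains.

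Disjoint domains are common. The target may come from another sensor or another embedding model, and may contain only a biased subpopulation. Suppose such a shift moves, rotates and bends the data without stretching it. If the encoder is *assumed* to be linear or isometric, the remaining ambiguity is a symmetry of the source (Gulrajani and Hashimoto, 2022; Syrota et al., 2026). For a trained network, however, we can usually enforce only an upper bound on the Lipschitz constant. The network remains free to fold and compress the data, and relaxed alignment appears to give it room to do so.

In this paper, we show that the same three ingredients remove this freedom. The Lipschitz bound forbids expansion, the density bound forbids shrinking, and connectedness turns these two inequalities into a single rigid motion. Our contributions are as follows:

- We prove a dimension-free, linear stability bound for contractions that nearly preserve variance. It needs only a Poincaré inequality and a nondegenerate covariance (Theorem 4.1).
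- We characterize the aligned encoders with Lipschitz constant near one, under arbitrary bounded selection bias, and show that the rate is optimal (Theorem 4.4).
- We bound the target classification error without any overlap assumption (Theorem 4.8).
- We show that a finite family of critics suffices, so that checking the bound takes polynomially many target examples (Proposition 5.1).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. A *rigid motion* is a map $z\mapsto Oz+b$ with $O$ orthogonal. The image of a distribution $p$ under $\psi$ is $\psi_\#p$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Unsupervised domain adaptation.** As in Tzeng et al. (2017), the source representation is fixed. Source codes have law $p$ on $\mathbb R^d$. Target inputs lie in an arbitrary metric space $(\mathcal X,d_{\mathcal X})$, and an encoder $\phi:\mathcal X\to\mathbb R^d$ gives them the law $p_T^\phi$. A classifier $h$ on $\mathbb R^d$ has source error $\mathcal E_S(h)$ and target error $\mathcal E_T(\phi,h)$.

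**Relaxed alignment.** With $W_1$ the Wasserstein distance, we use
$$
W_\beta(\phi)=\inf_{q'\le(1+\beta)p}W_1(p_T^\phi,q'),\qquad
\delta_\beta(\phi)=\sup_{S}\big[p_T^\phi(S)-(1+\beta)p(S)\big].
$$
The first is the relaxed Wasserstein distance of Wu et al. The second is at most the misaligned mass $\delta_1$ in their bound.

**Connectedness.** We call $p$ *connected* if, for $Z\sim p$ and every smooth Lipschitz $f$,
$$
\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2 .
$$
This Poincaré inequality says that $p$ has no bottleneck. Setting its constant to one fixes the unit of length. The covariance is then at most $I$, so $\operatorname{Var}Z\le d$. We write $\lambda\in[0,1]$ for its least eigenvalue.

Suitably scaled, the standard Gaussian and the uniform laws on spheres and cubes have $\lambda\ge c$. Every isotropic log-concave law has $\lambda\ge c/\log(2d)$ (Klartag, 2023). We do not assume that $p$ has a density.

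For connected $p$ and 1-Lipschitz $f$, Bobkov and Ledoux (1997) prove $\mathbb E_pe^{f-\mathbb E_pf}\le3$. Hence
$$
p(f\ge\mathbb E_pf+t)\le3e^{-t}.\tag{1}
$$
Under any $q\le(1+\beta)p$, the variable $|f-\mathbb E_pf|$ is therefore stochastically dominated by $\log(6(1+\beta))$ plus a standard exponential. With $\ell=\log(1+\beta)+4$, this gives
$$
\mathbb E_q(f-\mathbb E_pf)^2\le\ell^2,\qquad W_1(q,p)\le\ell.\tag{2}
$$

## 3 A Motivating Scenario

Suppose first that $\psi$ is 1-Lipschitz and $\psi_\#p=p$. No distance increases, and the mean squared distance between two samples is unchanged. So almost every distance is preserved, and $\psi$ is rigid on the support.

This argument does not survive relaxation. In high dimension, most pairs of samples are nearly equidistant, and preserving their distances says little.

**Proposition 3.1.** *Let $p$ be uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$, and let $\psi$ take coordinatewise absolute values. Then $p$ has identity covariance, $\psi$ is 1-Lipschitz, $\psi_\#p\le2p$, and $\operatorname{Var}Z-\operatorname{Var}\psi(Z)=1$. Yet $\mathbb E|\psi(Z)-A(Z)|^2\ge d-1$ for every affine map $A$.*

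This distribution is not connected. For connected distributions, a slowed-down baker's map limits what we can hope for.

**Proposition 3.2.** *Let $m\ge1$, let $m+1$ divide $d$, and put $L=2^{1/m}$. There are a connected $p$ with $\lambda\ge1/5$ and an $L$-Lipschitz $\psi$ with $\psi_\#p=p$ such that*
$$
\mathbb E|\psi(Z)-A(Z)|^2\ge(L-1)d/10\quad\text{for every affine }A.
$$

Thus even exact alignment allows a squared error of order $L-1$ per coordinate. We now prove a matching upper bound.

## 4 Bounding the Target Domain Error

### 4.1 A rigidity theorem

**Theorem 4.1.** *Let $p$ be connected, let $Z\sim p$, and let $\psi:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz. Put $D=\operatorname{Var}Z-\operatorname{Var}\psi(Z)$. Then some rigid motion $R$ satisfies*
$$
\mathbb E|\psi(Z)-R(Z)|^2\le C\min\Big\{\frac{D}{\lambda^3},\ d^{3/4}D^{1/4}\Big\}.
$$

The first bound does not involve $d$. Folding one coordinate of a cube shows that it is tight up to a constant factor when $\lambda\ge c$. For isotropic log-concave laws it gives $CD\log^3(2d)$. The second bound also covers $\lambda=0$.

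The proof passes to averages of independent samples. A contraction that loses little variance nearly commutes with such averages. We construct a weighted average with bounded Fisher information, even when $p$ is singular. Integration by parts then shows that a smoothed version of $\psi$ has a nearly constant Jacobian, and connectedness makes $\psi$ nearly affine. Finally, random parallelograms with one side in a chosen subspace show that the linear part cannot shrink that subspace much.

### 4.2 Which alignment is learned

Following Wu et al., we separate observable properties of the encoder from assumptions on the data.

**Construction 4.2.** The encoder $\phi$ is $L$-Lipschitz with $L\ge1$, and $W_\beta(\phi)\le\omega$.

**Assumption 4.3** (*Non-stretching shift*). The source law $p$ is connected. Each target input $x$ has a hidden code $z\sim q$, where $q\le(1+\beta)p$. For some unknown 1-Lipschitz $G:\mathbb R^d\to\mathcal X$, we have $\mathbb E\,d_{\mathcal X}(x,G(z))^2\le a^2$.

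Within these bounds, the selection bias and the perturbation are arbitrary. The desired alignment is $\phi(x)=z$. For example, $G$ may embed the codes isometrically in a curved manifold, with $d_{\mathcal X}$ the geodesic distance.

**Theorem 4.4.** *Under Construction 4.2 and Assumption 4.3, suppose that*
$$
\eta:=L-1+\frac{\omega+a+\log(1+\beta)+4}{\sqrt d}\le1 .
$$
*Then there is a rigid motion $R$ such that*
$$
\mathbb E|\phi(x)-R(z)|^2+W_1(R_\#p,p)^2\le C\min\{\eta/\lambda^3,\ \eta^{1/4}\}\,d .
$$

The encoder therefore inverts the shift up to an approximate symmetry of the source. Its capacity plays no role, and $1+\beta$ may be as large as $e^{o(\sqrt d)}$.

The symmetry cannot be removed. If $G$ is an isometric embedding and $a=0$, then $R\circ G^{-1}$ is 1-Lipschitz on the target support and has $W_\beta\le W_1(R_\#p,p)+\ell$.

The linear rate cannot be improved either. Proposition 3.2 with $m\le\sqrt d$ has $\eta$ of order $1/m$ and error of order $\eta d$. Rescaling that map by $1/L$ about its mean gives the same conclusion with Lipschitz constant one and $\omega\le\sqrt d/m$.

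Call $p$ *$(\alpha,\tau)$-asymmetric* if every rigid motion with $W_1(R_\#p,p)\le\alpha\sqrt d$ satisfies $\mathbb E_p|R(Z)-Z|^2\le\tau d$. This is a property of the source alone.

**Corollary 4.5.** *In Theorem 4.4, if $p$ is $(\alpha,\tau)$-asymmetric with $\alpha\le1$ and $\eta\le c\lambda^3\alpha^2$, then $\mathbb E|\phi(x)-z|^2\le C(\tau+\alpha^2)d$.*

Such sources exist with constants independent of the dimension.

**Proposition 4.6.** *For every $\tau\in(0,1)$ and all sufficiently large $d$, some connected $p$ with $\lambda\ge c$ is $(c\tau^2,\tau)$-asymmetric.*

### 4.3 A classification bound without overlap

For classification, only the individual classes need to be connected, and each may undergo its own shift. What matters is that no rigid motion carries one class onto another.

**Assumption 4.7.** The source has $k\ge2$ connected class-conditional laws $p_1,\dots,p_k$, with covariances at least $\lambda I$. For some $\alpha\in(0,1]$, put $\varepsilon=c\max\{\lambda^3\alpha^2,\alpha^8\}$, with $c$ sufficiently small. The following hold:

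1. (*Incongruent classes.*) $W_1(R_\#p_i,p_j)\ge\alpha\sqrt d$ for all $i\ne j$ and all rigid motions $R$.
2. (*Bounded selection.*) The law of the hidden target code and label $(z,y)$ is at most $1+\beta$ times the corresponding source law.
3. (*Non-stretching shifts.*) $d_{\mathcal X}(x,G_y(z))\le\varepsilon\sqrt d$ almost surely, for unknown 1-Lipschitz maps $G_1,\dots,G_k$.

Define the *spread* of class $i$ as $s_i=(\operatorname{Var}_{p_i}Z)^{1/2}$.

**Theorem 4.8.** *Under Assumption 4.7, let $\phi$ be any $(1+\varepsilon)$-Lipschitz encoder and $h$ any classifier. Put*
$$
U=(1+\beta)\,\mathcal E_S(h)+\delta_\beta(\phi)+6k(1+\beta)e^{-2\varepsilon\sqrt d}.
$$

*(a) If the spreads differ by at most $\varepsilon\sqrt d$, then $\mathcal E_T(\phi,h)\le U$.*

*(b) For arbitrary spreads, $\mathcal E_T(\phi,h)\le\big(2U+\mathcal E_T(\phi^*,h^*)\big)/\varepsilon$ for every pair $(\phi^*,h^*)$ such that $\mathbb E\,s_{h^*(\phi^*(x))}\le\mathbb E\,s_{h(\phi(x))}$.*

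The bound of Wu et al. includes the target mass $\delta_3$ that is not connected to the source. This equals one for disjoint domains. Part (a) has an exponentially small term in its place.

When spreads differ, a contraction may fit a wide class inside a narrow one. Part (b) gives a remedy that needs no target labels: among encoders with small $U$, maximize the average spread of the predicted class. The result competes with the best of those encoders.

**Example.** Take two balanced Gaussian classes. Let one have covariance $I/2$, and let the other have half its eigenvalues equal to $1/4$ and half equal to $3/4$. Their spreads agree. The distance from the second mean, measured within the low-variance subspace, shows that $\alpha=1/8$ works for large $d$.

Let the target consist of rigid copies of bounded subpopulations of the two classes, placed far apart in another Euclidean space. Undoing the two motions is 1-Lipschitz and gives $\delta_\beta=0$. Theorem 4.8 says that every other aligned encoder with Lipschitz constant at most $1+c$ also classifies well. Some such limit is necessary, since affine maps with Lipschitz constant at most $\sqrt2$ exchange the two classes.

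## 5 Relaxed distances with finitely many critics

Estimating $\delta_\beta$ from samples is impossible in general, because it involves all measurable sets. Rigidity reduces the possible failures to a finite-dimensional family, so far fewer sets are needed.

**Proposition 5.1.** *Theorem 4.8 remains true when the supremum in $\delta_\beta$ is restricted to a family $\mathcal S$ that depends only on the source, $h$ and $\varepsilon$, and satisfies*
$$
\log|\mathcal S|\le Ck^2\big(d^2\log(3/\varepsilon)+\log k\big).
$$

Suppose the source laws are known. Fix a trained encoder and draw $n$ fresh unlabeled target inputs. By Hoeffding's inequality, with probability at least $1-\zeta$ the restricted $\delta_\beta$ exceeds its empirical value by at most $\sqrt{\log(|\mathcal S|/\zeta)/(2n)}$. The required sample size is polynomial in $k$ and $d$, and independent of the encoder's size.

## 6 Related work

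Concerning adaptation, Wu et al. (2019) and Zhao et al. (2019) show that exact alignment can force errors. The positive results of Wu et al. and Cai et al. (2021) propagate labels between nearby examples. They do not need a Lipschitz constant near one, but they do need contact between the domains. For disjoint domains, Gulrajani and Hashimoto (2022) give identifiability conditions for linear maps, and Shrestha et al. (2026) use an aligned pair. Syrota et al. (2026) identify maps that preserve both distances and measure, up to symmetries that are generically absent. Our results derive approximate isometry from one-sided constraints and tolerate selection bias.

Concerning rigidity, the exact statement in Section 3 is classical (see Gromov, 1999). For Gaussian $p$, the first bound of Theorem 4.1 follows from the Hermite expansion. The theorems of John (1961) and Friesecke et al. (2002), brought to representation learning by Buchholz and Schölkopf (2024), assume a Jacobian close to a rotation. Their constants depend on the domain and the dimension. Arias-Castro et al. (2020) give perturbation bounds for maximum variance unfolding in fixed dimension. We know of no earlier dimension-free bound for general Poincaré or log-concave laws.

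Our proof borrows several ideas. Lemma A.1 is a form of the inequality of Zarantonello (1971). The Stein kernel in Lemma A.2 is that of Courtade et al. (2019). Nourdin et al. (2014) express scores through Stein kernels after adding Gaussian noise, which our iteration avoids. Step 1 of the main proof adapts a projection argument of Johnson and Barron (2004).

## 7 Conclusions

A Lipschitz bound, relaxed alignment and connectedness determine the alignment between disjoint domains up to approximate symmetries, in every dimension. The guarantee is informative when the shift roughly preserves distances, and Proposition 3.2 shows that its dependence on the distortion is optimal. We have not optimized the constants or the power of $\lambda$. We also do not give efficient algorithms for finding the encoder or the critics.

## A Proofs

**Proof of Proposition 3.1.** The image is uniform on $\{\sqrt d\,e_i\}$, so it is at most $2p$ and has variance $d-1$. Since $\psi$ is even and $p$ is symmetric, $\psi(Z)$ is uncorrelated with $Z$. Its best affine approximation is therefore constant. ∎

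**Proof of Proposition 3.2.** Take independent blocks of $m+1$ independent coordinates, with $z_j$ uniform on $[0,\pi2^{-j/m}]$ for $0\le j\le m$. An interval of length at most $\pi$ is connected, and the Poincaré inequality tensorizes. Also $\lambda=\pi^2/48\ge1/5$. On each block set
$$
\psi(z_0,\dots,z_m)=\big(Lz_1,\dots,Lz_m,\ \min\{z_0,\pi-z_0\}\big).
$$
This map is $L$-Lipschitz and preserves $p$. Its last coordinate has variance $\pi^2/48$ and is uncorrelated with every input. The error of any affine map is thus at least $d/(5(m+1))$. Finally, $L-1\le1/m\le2/(m+1)$. ∎

Theorem 4.1 needs two lemmas. For a finite or countable family $x=(x_i)$ with convex weights $w_i$ and $\sum w_i|x_i|^2<\infty$, write
$$
\bar x=\sum w_ix_i,\qquad \bar\psi(x)=\sum w_i\psi(x_i),
$$
$$
e(x)=\sum w_i|x_i-\bar x|^2-\sum w_i|\psi(x_i)-\bar\psi(x)|^2 .
$$

**Lemma A.1.** *If $\psi$ is 1-Lipschitz, any two weighted families satisfy*
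$$
|\bar\psi(x)-\bar\psi(x')|^2\le|\bar x-\bar x'|^2+e(x)+e(x').
$$
*In particular, $|\bar\psi(x)-\psi(\bar x)|^2\le e(x)$. If the $x_i$ are independent with law $p$, then $\mathbb Ee(x)=(1-\sum w_i^2)D$.*

*Proof.* Expand both sides of
$$
\sum_{i,j}w_iw'_j|\psi(x_i)-\psi(x'_j)|^2\le\sum_{i,j}w_iw'_j|x_i-x'_j|^2
$$
around the weighted means. For the second claim, let $x'$ be the single point $\bar x$. The third is the formula for the expectation of a weighted sample variance. ∎

**Lemma A.2.** *Let $p$ be centered and connected, with $\lambda>0$. There are convex weights $(w_i)$ with the following property. For independent $Z_i\sim p$ and $Y=\sum w_iZ_i$, there is a random vector $\xi$, a function of $(Z_i)$, such that*
$$
\mathbb E\nabla f(Y)=\mathbb E[f(Y)\xi],\qquad \mathbb E\langle\xi,\theta\rangle^2\le J|\theta|^2\tag{3}
$$
*for all smooth Lipschitz $f$ and all $\theta\in\mathbb R^d$. Here $1\le J\le91/\lambda^2$, and $\sigma:=\sum w_i^2$ satisfies $\sigma J\le2/\lambda$.*

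*Proof.* Let $\Sigma$ be the covariance of $p$. By Cauchy–Schwarz and connectedness,
$$
\big|\mathbb E[f(Z)\langle Z,\Sigma^{-1}\theta\rangle]\big|\le\lambda^{-1/2}|\theta|\,(\mathbb E|\nabla f(Z)|^2)^{1/2}.
$$
Apply the Riesz representation theorem on the closure of the gradients in $L^2(p;\mathbb R^d)$. It gives a matrix field $M$ with
$$
\mathbb E\langle\nabla f(Z),M(Z)\theta\rangle=\mathbb E[f(Z)\langle Z,\Sigma^{-1}\theta\rangle],\qquad
\mathbb E|M(Z)\theta|^2\le|\theta|^2/\lambda.\tag{4}
$$
Taking $f$ linear shows that $\mathbb EM(Z)=I$.

Put $n=\lceil16/\lambda\rceil$ and split the samples into blocks $j=1,2,\dots$ of size $n$. Let $Y_j$ and $M_j$ be the averages of $Z_i$ and $M(Z_i)$ over block $j$. Set $Y=\sum_j2^{-j}Y_j$, so that $\sigma=1/(3n)$.

For fixed $\theta$, we have $\mathbb E|(I-M_j)\theta|^2\le|\theta|^2/(\lambda n)\le|\theta|^2/16$. Define
$$
\theta_0=\theta,\qquad \theta_j=(I-M_j)\theta_{j-1}.
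$$
Since $\theta_{j-1}$ is independent of block $j$, we get $\mathbb E|\theta_j|^2\le16^{-j}|\theta|^2$. Telescoping gives $\theta=\sum_jM_j\theta_{j-1}$ in $L^2$.

Apply (4) to each sample in block $j$, holding all other samples fixed. That sample enters $Y$ with weight $2^{-j}/n$. Averaging over the block yields
$$
\mathbb E\langle\nabla f(Y),M_j\theta_{j-1}\rangle=2^jn\,\mathbb E\big[f(Y)\langle Y_j,\Sigma^{-1}\theta_{j-1}\rangle\big].
$$
Summing over $j$ proves the identity in (3), with
$$
\langle\xi,\theta\rangle=\sum_{j\ge1}2^jn\,\langle Y_j,\Sigma^{-1}\theta_{j-1}\rangle .
$$
This expression is linear in $\theta$, and its terms are martingale differences. Their second moments sum to at most
$$
\sum_{j\ge1}4^j\,\frac n\lambda\,16^{-(j-1)}|\theta|^2=\frac{16n}{3\lambda}|\theta|^2 .
$$
Take $J=16n/(3\lambda)$ and use $n\le17/\lambda$. ∎

**Proof of Theorem 4.1.** Mollification approximates $\psi$ uniformly by smooth 1-Lipschitz maps, so we may assume it is smooth. By translation, assume $\mathbb EZ=\mathbb E\psi(Z)=0$. We have $0\le D\le d$, because variance is half the mean squared distance between independent copies. Steps 1 and 2 prove the first bound, for $\lambda>0$.

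*Step 1: $\psi$ is nearly linear.* Take $Y$ and $\xi$ from Lemma A.2, and let $\Psi=\sum w_i\psi(Z_i)$. Let $Z\sim p$ be independent of these, and put
$$
r=2\psi\Big(\frac{Z+Y}2\Big)-\psi(Z)-\Psi,\qquad g(z)=2\,\mathbb E\,\psi\Big(\frac{z+Y}2\Big).
$$
Lemma A.1, with weight $1/2$ on $Z$ and $w_i/2$ on $Z_i$, gives $\mathbb E|r|^2\le4D$. The map $g$ is smooth and 1-Lipschitz. Since $g(Z)-\psi(Z)=\mathbb E[r\mid Z]$, we have $\mathbb E|g(Z)-\psi(Z)|^2\le4D$.

By (3) and $\mathbb E\xi=0$, the Jacobian of $g$ is
$$
\nabla g(z)=\mathbb E\Big[2\psi\Big(\frac{z+Y}2\Big)\xi^\top\Big]=\mathbb E[\Psi\xi^\top]+\mathbb E[r\xi^\top\mid Z=z].
$$
The first term is constant. For any scalar random variable $v$, (3) gives $|\mathbb E[v\xi]|^2\le J\,\mathbb Ev^2$. Apply this to each coordinate of $r$, conditionally on $Z$. With $K=\mathbb E\nabla g(Z)$, we obtain
$$
\mathbb E\|\nabla g(Z)-K\|^2\le4JD .
$$
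Connectedness now gives $\operatorname{Var}(g(Z)-KZ)\le4JD$. Therefore
$$
N:=\mathbb E|\psi(Z)-KZ|^2\le\big(2\sqrt D+2\sqrt{JD}\big)^2\le16JD.\tag{5}
$$

*Step 2: $K$ is nearly orthogonal.* Since $g$ is 1-Lipschitz, $K$ has a singular value decomposition $\sum t_iu_iv_i^\top$ with $0\le t_i\le1$. Put $O=\sum u_iv_i^\top$.

Fix $\gamma\in\{1/2,1/4,\dots\}$. Let $F_\gamma$ be spanned by the $v_i$ with $\gamma<1-t_i\le2\gamma$, and let $F'_\gamma$ be spanned by the corresponding $u_i$. Let $N_\gamma$ be the mean squared norm of the projection of $\psi(Z)-KZ$ on $F'_\gamma$. Then $\sum_\gamma N_\gamma\le N$.

Take two independent sample sequences, giving $(Y,\Psi,\xi)$ and $(Y',\Psi',\xi')$. Let
$$
T=\big(Y+Y',\ P_{F_\gamma^\perp}Y\big),
$$
where $P$ denotes orthogonal projection. Draw a conditionally independent copy of the pair of sequences given $T$, and mark its averages with tildes. The new pair has the same law as the old pair. Moreover,
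$$
Y+Y'=\tilde Y+\tilde Y',\qquad Y-\tilde Y\in F_\gamma .
$$
Put $\mu=\mathbb E|Y-\tilde Y|^2$. We use three estimates.

First, we bound $\mu$ from below by a Cramér–Rao argument. Let $\theta\in F_\gamma$ be a unit vector. Moving $(Y,Y')$ in the direction $(\theta,-\theta)$ leaves $T$ fixed. By (3), $\langle\xi-\xi',\theta\rangle$ is orthogonal to every smooth compactly supported function of $T$. Its conditional mean given $T$ is therefore zero. Its second moment is at most $2J$, and its product with $\langle Y,\theta\rangle$ has expectation one. Cauchy–Schwarz gives $\mathbb E\operatorname{Var}(\langle Y,\theta\rangle\mid T)\ge1/(2J)$. Summing over an orthonormal basis of $F_\gamma$,
$$
\mu\ge\dim F_\gamma/J.\tag{6}
$$

Second, in any quadrilateral the squared diagonals sum to at most the squared sides. Equality holds for the parallelogram $Y,\tilde Y,Y',\tilde Y'$. Compare it with the quadrilateral $\Psi,\tilde\Psi,\Psi',\tilde\Psi'$. Each diagonal joins independent averages, so its expected square decreases by exactly $2\sigma D$. By Lemma A.1, the expected square of each side increases by at most $2(1-\sigma)D$. Using this on three sides gives, for the fourth,
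$$
\mathbb E|\Psi-\tilde\Psi|^2\ge\mu-4\sigma D-6(1-\sigma)D\ge\mu-6D.\tag{7}
$$

Third, $\Psi-KY$ has mean square $\sigma N$, and its projection on $F'_\gamma$ has mean square $\sigma N_\gamma$. The same holds with tildes. The vector $K(Y-\tilde Y)$ lies in $F'_\gamma$ and has mean square at most $(1-\gamma)\mu$. Hence
$$
\mathbb E|\Psi-\tilde\Psi|^2\le(1-\gamma)\mu+4\sqrt{\mu\sigma N_\gamma}+4\sigma N.\tag{8}
$$

Combine (7) and (8), using $4\sqrt{\mu\sigma N_\gamma}\le\gamma\mu/2+8\sigma N_\gamma/\gamma$. This gives
$$
\gamma^2\mu\le16\sigma N_\gamma+\gamma(8\sigma N+12D).
$$
Now apply (6) and sum over $\gamma$:
$$
\|O-K\|^2\le4\sum_\gamma\gamma^2\dim F_\gamma\le4J(24\sigma N+12D)\le CD/\lambda^3 .
$$
The last step uses (5) and Lemma A.2. Since the covariance of $Z$ is at most $I$,
$$
\mathbb E|\psi(Z)-OZ|^2\le2N+2\|O-K\|^2\le CD/\lambda^3 .
$$

*Step 3: the second bound.* If $D=0$, almost every pairwise distance is preserved and $\psi$ is rigid on the support. Otherwise, put $n=\lceil\sqrt{d/D}\rceil$ and let $\bar Z$ be the mean of $n$ independent samples. Redefine
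$$
g(z)=n\,\mathbb E[\psi(\bar Z)\mid Z_1=z],\qquad K=\mathbb E\nabla g(Z).
$$
Any symmetric square-integrable function $H$ of the samples satisfies $\operatorname{Var}\mathbb E[H\mid Z_1]\le\operatorname{Var}H/n$, because its $n$ centered one-sample projections are orthogonal.

Apply this to $H=n\psi(\bar Z)-\sum\psi(Z_i)$, which has mean square at most $n^2D$ by Lemma A.1. We get $\operatorname{Var}(g(Z)-\psi(Z))\le nD$. Apply it also to $H=\nabla\psi(\bar Z)$, for which $\|H\|^2\le d$. We get $\mathbb E\|\nabla g(Z)-K\|^2\le d/n$. By connectedness,
$$
N:=\mathbb E|\psi(Z)-KZ|^2\le2nD+2d/n\le6\sqrt{dD}.
$$
Define $O$ from the contraction $K$ as before. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
$$
\mathbb E|(O-K)Z|^2\le\operatorname{Var}Z-\operatorname{Var}(KZ)\le D+2\sqrt{dN}.
$$
The last two bounds give $\mathbb E|\psi(Z)-OZ|^2\le Cd^{3/4}D^{1/4}$. ∎

**Proof of Theorem 4.4.** The map $\psi=\phi\circ G$ is $L$-Lipschitz, with $L\le2$. Pass from $\psi_\#p$ to $\psi_\#q$, then to $p_T^\phi$, then to a nearly optimal $q'$ in the definition of $W_\beta$, and finally to $p$. By (2),
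$$
W_1(\psi_\#p,p)\le2\ell+2a+\omega+\ell\le3\eta\sqrt d.\tag{9}
$$
Let $Z\sim p$, $s^2=\operatorname{Var}Z$ and $b=\mathbb E\psi(Z)$. Connectedness gives $\operatorname{Var}|Z-b|\le1$, so $\mathbb E|Z-b|\ge s-1$. Hence
$$
\sqrt{\operatorname{Var}\psi(Z)}\ge\mathbb E|\psi(Z)-b|\ge s-4\eta\sqrt d .
$$
The contraction $(\psi-b)/L$ is within $\eta\sqrt d$ of $\psi-b$ in $L^2(p)$. It therefore loses variance at most $2s\cdot5\eta\sqrt d\le10\eta d$.

Put $\vartheta=\min\{\eta/\lambda^3,\eta^{1/4}\}\ge\eta$. Theorem 4.1 gives a rigid motion $R$ with $\mathbb E_p|\psi-R|^2\le C\vartheta d$. Together with (9), this bounds $W_1(R_\#p,p)^2$ by $C\vartheta d$.

The function $|\psi-R|$ is 3-Lipschitz, so by (2) its $L^2(q)$ norm is at most $\sqrt{C\vartheta d}+3\ell$. Finally, $\mathbb E|\phi(x)-\psi(z)|^2\le4a^2$, and both $a$ and $\ell$ are at most $\eta\sqrt d$. ∎

**Proof of Corollary 4.5.** For small $c$, the right side in Theorem 4.4 is at most $\alpha^2d$. Asymmetry gives $\mathbb E_p|R(Z)-Z|^2\le\tau d$. Transfer this to $q$ by applying (2) to the 2-Lipschitz function $|R(z)-z|$. The triangle inequality finishes the proof. ∎

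**Proof of Proposition 4.6.** Let $V$ be the space of symmetric 3-tensors that vanish whenever two indices coincide. Let $g$ be a standard Gaussian element of $V$, and put $A=d^{-3/2}g$ and $f(x)=A(x,x,x)$. Two properties hold with probability tending to one.

First, for unit vectors $u,v,w$, the Gaussian $A(u,v,w)$ has variance at most $d^{-3}$. A union bound over constant-scale nets bounds its supremum by $C/d$. Thus, on the ball of radius $2\sqrt d$, we have $|\nabla f|\le C$ and $\|\nabla^2f\|_{\rm op}\le C/\sqrt d$.

Second, uniformly over orthogonal $O$,
$$
\langle A,O^{\otimes3}A\rangle=\tfrac16(\operatorname{tr}O/d)^3+o(1).\tag{10}
$$
Indeed, the trace of $O^{\otimes3}$ on symmetric tensors is $\big((\operatorname{tr}O)^3+3\operatorname{tr}O\operatorname{tr}O^2+2\operatorname{tr}O^3\big)/6$, and $V$ has codimension $d^2$ among them. This gives (10) in expectation. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $d^{-1/3}$ by $2e^{-cd^{7/3}}$. A union bound over a $1/d$-net of the orthogonal group, of size at most $(3d)^{d^2}$, proves (10).

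Fix such an $A$. Let $X$ be uniform on the sphere of radius $\sqrt d$, whose Poincaré constant is at most 2. For a small constant $t>0$, set
$$
Z=X+t\sqrt d\,\nabla f(X),
$$
and let $p$ be its law. The perturbation is centered and $Ct$-Lipschitz. So $Z$ is centered, has $|Z|\le2\sqrt d$, has Poincaré constant at most 8, and has covariance at least $I/4$.

Since $A$ is traceless, the fourth moments of the sphere give
$$
\mathbb E\langle\nabla(f\circ O)(X),\nabla f(X)\rangle=\tfrac{18d}{d+2}\langle A,O^{\otimes3}A\rangle .
$$
Also $\mathbb Ef(OX)=0$. With $u=\operatorname{tr}O/d$, Taylor's formula and (10) give
$$
\big|\mathbb Ef(OZ)-3tu^3\sqrt d\big|\le(Ct^2+o(1))\sqrt d .
$$

Now suppose $R(z)=Oz+b$ satisfies $W_1(R_\#p,p)\le t^2\sqrt d$. Comparing means gives $|b|\le t^2\sqrt d$, so $W_1(O_\#p,p)\le2t^2\sqrt d$. Testing with $f$ gives $1-u^3\le Ct$ for large $d$, and hence $1-u\le Ct$. Therefore
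$$
\mathbb E|R(Z)-Z|^2\le8\|O-I\|^2+|b|^2\le Ctd .
$$
Take $t=c\tau$ and rescale $Z$ by $1/\sqrt8$. ∎

**Proof of Theorem 4.8 and Proposition 5.1.** Put $t=\varepsilon\sqrt d$. If $t<1$ then $U>1$, so assume $t\ge1$. Let $m_i$ be the mean of $p_i$. Let $\mathcal F$ consist of the following 1-Lipschitz functions:

1. $z\mapsto\langle u,z\rangle$, for $u$ in a $1/2$-net of the unit sphere.
2. $z\mapsto-|z-m_j|$, for each $j$.
3. For each $i\ne j$ and each $O$ in an operator-norm $\varepsilon$-net of the orthogonal group, a function $f$ with
$$
\mathbb E_{p_i}f\big(O(Z-m_i)+m_j\big)-\mathbb E_{p_j}f\ge\alpha\sqrt d .
$$

Functions of the third type exist by incongruence and Kantorovich duality. We have $|\mathcal F|\le5^d+k+k^2(3/\varepsilon)^{d^2}$.

Call a pair $i\ne j$ *non-shrinking* if $s_j\ge s_i-t$. Put $\psi_i=\phi\circ G_i$. We claim that every non-shrinking pair has some $f_{ij}\in\mathcal F$ with
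$$
\mathbb E_{p_i}f_{ij}(\psi_i(Z))\ge\mathbb E_{p_j}f_{ij}+8t.\tag{11}
$$
Let $b$ and $s^2$ be the mean and variance of $\psi_i(Z)$ under $p_i$. There are three cases.

- If $|b-m_j|\ge16t$, a function of the first type works.
- If $|b-m_j|<16t$ and $s\le s_j-25t$, then $\mathbb E_{p_i}|\psi_i(Z)-m_j|\le s_j-9t$. Since $\mathbb E_{p_j}|Z-m_j|\ge s_j-1$, the second type works.
- Otherwise, $s\ge s_i-26t$, so the contraction $\psi_i/(1+\varepsilon)$ loses variance at most $54\varepsilon d$. By Theorem 4.1 and the choice of $\varepsilon$, $\psi_i(Z)$ is within $\alpha\sqrt d/2+t$ of some $O(Z-m_i)+b$ in $L^2(p_i)$. Moving $O$ to the net and $b$ to $m_j$ costs at most $17t$. The third type gives a gap of at least $\alpha\sqrt d/2-18t\ge8t$.

This proves (11). Now define
$$
S=\bigcup_{(i,j)\text{ non-shrinking}}\big\{z:\ h(z)=j,\ f_{ij}(z)\ge\mathbb E_{p_j}f_{ij}+2t\big\}.
$$
Let $\mathcal S$ contain the empty set and all sets of this form with arbitrary choices $f_{ij}\in\mathcal F$. It has the stated size and does not depend on $\phi$.

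A source example in $S$ is either misclassified or lies in one of at most $k$ upper tails for its own class. By (1),
$$
p(S)\le\mathcal E_S(h)+3ke^{-2t}.
$$

Next, consider a target example with label $i$ and prediction $j$, where $(i,j)$ is non-shrinking. We have $|\phi(x)-\psi_i(z)|\le2t$. If $\phi(x)\notin S$, then by (11), $f_{ij}(\psi_i(z))$ is at least $4t$ below its mean under $p_i$. This function is 2-Lipschitz. By (1) and bounded selection, these events have total target probability at most $3k(1+\beta)e^{-2t}$. Hence
$$
\Pr(\text{non-shrinking error})\le p_T^\phi(S)+3k(1+\beta)e^{-2t}\le U,
$$
even when $\delta_\beta$ is restricted to $\mathcal S$.

In case (a), every error is non-shrinking, and we are done. For (b), let $P$ be the probability of the remaining errors. All spreads lie in $[0,\sqrt d]$, so
$$
-\sqrt d\,\mathcal E_T(\phi^*,h^*)\le\mathbb E\big[s_{h^*(\phi^*(x))}-s_y\big]\le\mathbb E\big[s_{h(\phi(x))}-s_y\big]\le\sqrt d\,U-\varepsilon\sqrt d\,P .
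$$
Thus $P\le(U+\mathcal E_T(\phi^*,h^*))/\varepsilon$. Since $\mathcal E_T(\phi,h)\le U+P$ and $\varepsilon\le1$, part (b) follows. ∎
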